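# When Diagnostics Are Not Enough: The Sample Size Needed to Certify a Representation for Interventional Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analyses that adjust for a compressed representation of the covariates can be biased when the representation is insufficient. Cao (2026) showed that covariate data alone cannot certify sufficiency and proposed diagnostics that use complete records. We determine how much any such diagnostic can achieve. Suppose that the covariates take $N$ values, the mediator takes $L$ values, and $n$ of the $n_W$ available records are complete. We seek a confidence interval for an interventional direct or indirect effect that is valid whether or not a given coarse representation is sufficient, and short when it is. Under process sufficiency, the optimal length has exact order
$$1\wedge\big\{n^{-1/2}+\tau+(\tau N/n_W)^{1/2}\big\},\qquad \tau=\{L\min(N,n_W)\}^{1/2}/n.$$
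For fixed $L$, root-$n$ length is therefore attainable exactly when $n\gtrsim N$ and $n_W\gtrsim N^{3/2}$. Under nuisance sufficiency, order $N^{3/2}$ complete records suffice. At least $N^{3/2-o(1)}$ are necessary, even when the exposure is randomized and the covariate law is known. Thus two conditions that both remove representation bias have polynomially different costs of certification. Both are cheaper than inference without sufficiency, which needs $N^{2-o(1)}$ complete records.

**Keywords:** interventional effects; intermediate confounding; representation learning; diagnostics; honest confidence intervals; minimax lower bounds; unlabeled data

## 1 Introduction

Health records contain far more combinations of diagnoses, medications, and survey answers than an analyst can stratify on. It is therefore common to adjust for a learned summary of the record. Whatever confounding information the summary omits remains in the estimate as bias (Melnychuk et al., 2024).

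Cao (2026) studied this problem for interventional effects under intermediate confounding. That paper gives two conditions, process sufficiency and nuisance sufficiency, either of which removes the bias. It proves that no covariate-only objective can certify them, and it proposes a diagnostic, D1, which asks whether the raw covariates improve any nuisance model. The paper cautions that passing D1 does not prove sufficiency. It leaves open how much bias can survive a passed diagnostic, and whether a better diagnostic could protect coverage.

Existing checks mainly supply evidence against an analysis. Liu et al. (2020) test whether the bias of a doubly robust estimator is large, and Thams and Lundborg (2026) bound the insufficiency of an embedding from below. Zheng and Wang (2027) derive minimax tests for a different representation loss, using repeated measurements. For discrete covariates without a representation, Zeng et al. (2024) place the minimax error for the average treatment effect at $n^{-1/2}+N/n$ up to a logarithm. Tan and Syrgkanis (2026) report closing that gap.

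The closest technical work is that of Diakonikolas and Kane (2016). They show that testing equality of two distributions on $N$ points, against squared Hellinger distance $\epsilon$, takes $\min(N^{2/3}/\epsilon^{4/3},N^{3/4}/\epsilon)$ observations up to logarithms. Our nonparametric term has the same order when $L$ is fixed and $n_W=n$. Their result does not settle the present problem, because each of Cao's conditions leaves part of the conditional law free to vary arbitrarily with the covariates. The cost of certification turns out to depend on which part is left free.

This paper makes four contributions. First, we find the exact order of the shortest honest interval under process sufficiency, as a function of $n$, $n_W$, $N$, and $L$ (Section 3.1). Second, we construct laws whose confounding no diagnostic can detect, and show that nuisance sufficiency is polynomially harder to certify (Section 3.2). Third, we give intervals that attain the rates and remain valid with any fitted representation (Section 4). Finally, we locate the threshold at which a diagnostic can protect the usual one-step estimator (Section 5).

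## 2 Setup and estimands

### 2.1 Data

A complete record is $(W,X)$ with $X=(A,Z,M,Y)$. The covariate pattern $W$ takes values in $\{1,\dots,N\}$, with $N\ge2$. The exposure $A$ and the intermediate confounder $Z$ are binary, the mediator $M$ takes an even number $L$ of values, and $Y\in[0,1]$. We observe $n\ge6$ independent complete records and $n_W-n\ge0$ further independent copies of $W$.

Write $\pi_w=P(W=w)$ and
$$x_w(a,z,m)=L\,P(A=a,Z=z,M=m\mid w),\qquad b_w(a,z,m)=E(Y\mid a,z,m,w).$$
Let $g_w(a)$, $q_w(z\mid a)$, and $\bar p_w(m\mid a)$ be the probabilities of $A$, of $Z$ given $A$, and of $M$ given $A$, all conditional on $W=w$.

**Assumption 1 (Positivity).** $c_0\le x_w\le1/c_0$ for a known constant $c_0\in(0,1/8]$.

The model $\mathcal P$ consists of all laws satisfying Assumption 1. The covariate law is unrestricted. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $c_0$.

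### 2.2 Estimands

Under the usual causal assumptions (VanderWeele et al., 2014), the interventional mean is
$$\theta(a,a^*)=\sum_w\pi_w\sum_{z,m}b_w(a,z,m)\,q_w(z\mid a)\,\bar p_w(m\mid a^*).$$
We study this observed-data functional. Throughout, $\Psi$ denotes either
$$\mathrm{IIE}=\theta(1,1)-\theta(1,0)\qquad\text{or}\qquad\mathrm{IDE}=\theta(1,0)-\theta(0,0).$$

### 2.3 Sufficiency and certification

Fix a representation $\phi(W)$ with $J$ values.

**Definition 1 (Sufficiency).** A law in $\mathcal P$ belongs to

- $\mathcal P_{\rm proc}$ if $x_w$ depends on $w$ only through $\phi(w)$;
- $\mathcal P_{\rm nuis}$ if $b_w$, $q_w$, and $\bar p_w$ depend on $w$ only through $\phi(w)$;
- $\mathcal P_{\rm full}$ if both conditions hold.

The first two conditions are Cao's process sufficiency and nuisance sufficiency. Under either, adjusting for $\phi(W)$ gives the same $\Psi$ as adjusting for $W$ (Cao, 2026, Proposition 1).

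**Definition 2 (Certified length).** An interval $I$ is *honest* if it contains $\Psi$ with probability at least $0.95$ under every law in $\mathcal P$. For $\mathcal S\subset\mathcal P$, let
$$\ell(\mathcal S)=\inf_{I\text{ honest}}\ \sup_{P\in\mathcal S}E_P|I|.$$

This is the adaptation criterion of Cai and Low (2004). An honest interval may benefit from sufficiency only to the extent that the data rule out harmful departures from it.

## 3 When can the data certify a representation?

### 3.1 Optimal lengths

Define
$$\tau=\frac{\sqrt{L\min(N,n_W)}}{n},\qquad \Delta=\tau+\sqrt{\frac{\tau N}{n_W}},\qquad s=1\wedge\frac{NL}{n}.$$
Let $k$ be the least integer with $k!\ge(NL)^2$. By Stirling's formula, $16^k=(NL)^{o(1)}$ as $NL\to\infty$.

**Theorem 1 (Cost of certification).** Suppose $J^2L\le\min(N,n_W)$.

(a) Under full or process sufficiency,
$$\ell(\mathcal P_{\rm full})\asymp\ell(\mathcal P_{\rm proc})\asymp1\wedge(n^{-1/2}+\Delta).$$

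(b) Under nuisance sufficiency,
$$1\wedge\big(n^{-1/2}+\Delta+16^{-k}\sqrt{\tau s}\big)\ \lesssim\ \ell(\mathcal P_{\rm nuis})\ \lesssim\ 1\wedge\big(n^{-1/2}+\Delta+\sqrt{\tau s}\big).$$

(c) Without sufficiency,
$$n^{-1/2}+16^{-k}s\ \lesssim\ \ell(\mathcal P)\ \lesssim\ n^{-1/2}+s.$$

The lower bounds hold for every $\phi$, without the restriction on $J$.

All proofs are given in Appendix A. Part (c) is a mediation analogue of results of Zeng et al. (2024) and serves as a benchmark.

When $L$ is fixed and $n_W=n$, we have $\sqrt{\tau s}\lesssim_L\Delta$, so part (b) is also exact. If in addition $N\le n$, all three sufficiency classes have certified length of order $n^{-1/2}+N^{3/4}/n$. Additional covariate records separate the classes.

**Corollary 1 (Sample sizes).** Let $n\to\infty$ with $J^2L\le\min(N,n_W)$. The requirements for certified length $O(n^{-1/2})$ are as follows.

| Class | Sufficient | Necessary |
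|---|---|---|
| $\mathcal P_{\rm full}$ or $\mathcal P_{\rm proc}$ | $n\gtrsim NL$ and $n_W\gtrsim N^{3/2}L^{1/2}$ | the same |
| $\mathcal P_{\rm nuis}$ | $n\gtrsim(NL)^{3/2}$ | $n\gtrsim(NL)^{3/2-o(1)}$, for every $n_W$ |
| $\mathcal P$ | $n\gtrsim(NL)^2$ | $n\gtrsim(NL)^{2-o(1)}$, for every $n_W$ |

### 3.2 Confounding that no diagnostic detects

Call two priors on $\mathcal P$ *$\eta$-indistinguishable* if the laws they induce on the entire data set are within total variation distance $\eta$.

**Proposition 1 (Hidden mediation).** For each $\eta>0$ there are $c_\eta>0$ and $n_\eta$ with the following property. For $n\ge n_\eta$ and all $N,L,n_W$, there are $\eta$-indistinguishable priors $\Pi_0,\Pi_1$ such that:

(a) under every law drawn from $\Pi_0$, $X$ is independent of $W$ and $\mathrm{IIE}=\mathrm{IDE}=0$;

(b) under every law drawn from $\Pi_1$, $A$ and $Y$ are independent fair coins, jointly independent of $W$;

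(c) with $\Pi_1$-probability at least $1-\eta$, $\ \mathrm{IDE}=-\mathrm{IIE}\ge c_\eta(1\wedge\Delta)$.

Under $\Pi_0$ every representation is sufficient, so the bound does not depend on how the encoder is trained. Under both priors every representation is valid for comparing treatments. Only the division of the effect between pathways is hidden.

To see where the exponent comes from, take $L$ fixed and $N\le n=n_W$. Half the patterns are harmless and appear about once each. The other half are strongly confounded and have expected count of order $N^{-1/4}$. The confounding is visible only in repeated patterns. The rare patterns produce about $\sqrt N$ repeats, which is the size of the random fluctuation among the harmless repeats. Their total probability is nevertheless of order $N^{3/4}/n$. Masking rare elements by common ones is a device from distribution testing (Batu et al., 2013; Valiant, 2011). The perturbations with aligned signs follow Robins et al. (2009).

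**Proposition 2 (Known covariate law).** Fix $\eta>0$, and let $n$ and $NL$ exceed a constant depending on $\eta$. Each statement below holds for some pair of $\eta$-indistinguishable priors. All laws in their supports share one covariate law and have $A$ a fair coin independent of $W$.

(a) Under $\Pi_0$, the functions $b_w,q_w,\bar p_w$ do not depend on $w$, and $\Psi=0$. With $\Pi_1$-probability at least $1-\eta$, $\ \Psi\ge c_\eta16^{-k}(1\wedge\sqrt{\tau s})$.

(b) For some number $\psi_0$, both $\Pi_0(\Psi\le\psi_0)$ and $\Pi_1(\Psi\ge\psi_0+c_\eta16^{-k}s)$ are at least $1-\eta$.

**Remark 1 (The role of the intermediate confounder).** If $A$ is independent of $W$ and there is no intermediate confounder, nuisance sufficiency implies process sufficiency. With an intermediate confounder, it fixes the separate laws of $Z$ and $M$ within each arm but lets their association vary with $W$. Part (a) uses that association to conceal variation in the outcome regression, by moment matching in the manner of Lepski et al. (1999). In a randomized trial, the gap between the first two rows of Corollary 1 thus arises only through intermediate confounding.

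## 4 Estimation workflow

### 4.1 Pilot fit and residuals

Take two disjoint sets of $n'=\lfloor n/3\rfloor$ complete records, one for a pilot fit and one for estimation. The covariates of the remaining $n_0=n_W-2n'$ records form a reference sample.

For arrays indexed by $m$ and a bounded number of other indices, let $\langle f,f'\rangle$ be $L^{-1}$ times the sum of the entrywise products, with norm $\|\cdot\|$. Let
$$\mathcal X=\{x:c_0\le x\le1/c_0,\ \langle x,1\rangle=1\}.$$
Each $x\in\mathcal X$ determines $g_x$, $q_x$, and $\bar p_x$. Fix $(a,a^*)$ and put
$$\alpha_x(a',z,m)=1\{a'=a\}\frac{q_x(z\mid a)\,L\bar p_x(m\mid a^*)}{x(a,z,m)},\qquad y_w=x_wb_w.$$
Then $\theta=\theta(a,a^*)=\sum_w\pi_wF_w$, where $F_w=\langle\alpha_{x_w},y_w\rangle$.

Let $e_X$ be the array equal to $L$ at $(A,Z,M)$ and zero elsewhere. Given $W=w$, the arrays $e_X$ and $Ye_X$ have means $x_w$ and $y_w$.

A *pilot* is any collection of fits $\tilde x_w\in\mathcal X$ and $0\le\tilde b_w\le1$ computed from the pilot sample. Regressions on a continuous learned representation are allowed. Tildes mark quantities derived from the pilot, and $G_w$ is the derivative of $x\mapsto\alpha_x$ at $\tilde x_w$.

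Each sufficiency condition has its own residual $U_w(X)$. Suppressing $w$, we use $U=e_X-\tilde x$ for process sufficiency and $U=(e_X-\tilde x,\ Ye_X-\tilde y)$ for full sufficiency. For nuisance sufficiency we use three arrays indexed by $(z,m)$, together with matching weights:
$$
U=\begin{pmatrix}e_X(a,z,m)\{Y-\tilde b(a,z,m)\}\\ 1\{A=a\}\,[1\{Z=z\}-\tilde q(z\mid a)]\\ 1\{A=a^*\}\,L[1\{M=m\}-\bar p_{\tilde x}(m\mid a^*)]\end{pmatrix},\qquad
h(x)=\begin{pmatrix}\alpha_x(a,z,m)\\ \tilde b(a,z,m)L\bar p_x(m\mid a^*)/g_x(a)\\ \tilde b(a,z,m)\tilde q(z\mid a)/g_x(a^*)\end{pmatrix}.
$$
In each case let $u_w$ be the mean of $U_w(X)$ given $W=w$ and the pilot. Set $\delta^2=E\sum_w\pi_w\|u_w\|^2$.

### 4.2 Pairs of records with the same covariates

Let $c_w$ count pattern $w$ in the reference sample, and put $\omega_w=(n_0+1)/(c_w+1)$. For symmetric kernels $K_w$, define on the estimation sample
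$$T(K)=\frac1{n'(n'-1)}\sum_{i\ne j}1\{W_i=W_j\}\,\omega_{W_i}K_{W_i}(X_i,X_j).$$
This is a second-order statistic in the sense of Robins et al. (2008), with the weights that underlie the flattening method of Diakonikolas and Kane (2016).

For $\gamma\in(0,1/2)$ and a sufficiently large constant $C_1$, set
$$\bar Q=2\max\{T(K^U),0\}+C_1\tau/\gamma,\qquad K^U_w(X,X')=\langle U_w(X),U_w(X')\rangle.$$
The statistic $\bar Q$ will determine the interval width. Estimating a pilot's error for this purpose follows Robins and van der Vaart (2006), and Lee and Barber (2021) use repeated covariate values in a similar way.

### 4.3 Estimators and intervals

Let $K^G_w$ be the symmetrization of $\langle G_w(e_X-\tilde x_w),Y'e_{X'}\rangle$. Define
$$\hat\theta_{\rm proc}=\frac1{n'}\sum_i\tilde\alpha_{W_i}(A_i,Z_i,M_i)Y_i+T(K^G).$$

For nuisance sufficiency, let $\hat x_i$ be the projection onto $\mathcal X$ of the average of $e_{X_j}$ over earlier estimation records with $W_j=W_i$. If there are none, let $\hat x_i=\tilde x_{W_i}$. Define
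$$\hat\theta_{\rm nuis}=\frac1{n'}\sum_i\Big\{\tilde F_{W_i}+\langle U_{W_i}(X_i),h_{W_i}(\hat x_i)\rangle\Big\}.$$
The sequential fitting is that of online one-step estimation (van der Laan and Lendle, 2014), applied within each pattern.

In this notation, the usual one-step estimator (Díaz et al., 2021), with nuisances derived from the pilot, is
$$\hat\theta_{\rm os}=\frac1{n'}\sum_i\Big\{\tilde\alpha_{W_i}(A_i,Z_i,M_i)Y_i+\langle G_{W_i}(e_{X_i}-\tilde x_{W_i}),\tilde y_{W_i}\rangle\Big\}.$$

**Theorem 2 (Observable error bounds).** For every law in $\mathcal P$, every pilot, and each residual, $E\bar Q\lesssim\delta^2+\tau/\gamma$. Moreover:

(a) With the process residual, with probability at least $1-2\gamma$,
$$|\hat\theta_{\rm proc}-\theta|\le C\gamma^{-1}\Big\{n^{-1/2}+\bar Q+\sqrt{N\bar Q/n_W}\Big\}.$$

(b) With the nuisance residual, with probability at least $1-2\gamma$,
$$|\hat\theta_{\rm nuis}-\theta|\le C\gamma^{-1}\Big\{n^{-1/2}+\sqrt{s\bar Q}+\sqrt{N\bar Q/n_W}\Big\}.$$

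(c) With the full residual, with probability at least $1-\gamma$, simultaneously for all $(a,a^*)$,
$$|E(\hat\theta_{\rm os}\mid\text{pilot})-\theta|\le\hat B:=C\Big\{\bar Q+\sqrt{N\bar Q/n_W}\Big\}.$$

(d) There is a pilot stratified on $\phi$ for which $\delta^2\lesssim JL/n$ whenever the corresponding sufficiency condition holds.

Validity in (a)–(c) requires neither sufficiency nor a consistent pilot. These affect only the size of the bounds.

## 5 Diagnostics

A diagnostic workflow either flags the representation or reports an interval. The next result covers all such workflows, including those based on D1.

**Corollary 2 (Threshold for diagnostics).** Let $n\to\infty$.

(a) Suppose $\sqrt n\,\Delta\to\infty$, and fix $\beta\in(0,1)$ and $C_2>0$. Consider a workflow that, under every law in $\mathcal P_{\rm full}$, with probability at least $1-\beta$ reports an interval of length at most $C_2n^{-1/2}$ containing $\Psi$. Then there is a sequence of laws in $\mathcal P$, with randomized exposure, under which it raises no flag and misses $\Psi$ with probability at least $1-\beta-o(1)$.

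(b) Suppose $\sqrt n\,\Delta\to0$ and $J^2L\le\min(N,n_W)$. Use the stratified pilot, take $\gamma=(\sqrt n\,\Delta)^{1/3}$, and flag when $\hat B>\gamma n^{-1/2}$. Uniformly over $\mathcal P_{\rm full}$, the probability of a flag tends to zero. Uniformly over $\mathcal P$, so does the probability that no flag is raised while the one-step estimator of $\Psi$ has absolute conditional bias above $2\gamma n^{-1/2}$.

For fixed $L$, the dividing line is
$$N\asymp\min(n,\ n_W^{2/3}).$$
Without external covariate data, it is $N\asymp n^{2/3}$.

## 6 Discussion

A representation can be certified with polynomially fewer records than are needed to do without it. Once the number of patterns greatly exceeds the threshold, however, no diagnostic can secure the coverage of a root-$n$ interval.

There are two consequences for study design. First, covariate-only records are useful beyond training the encoder. Although they cannot certify sufficiency by themselves, for fixed $L$ they reduce the number of complete records needed under process sufficiency from order $N^{3/2}$ to order $N$. Second, they cannot improve the exponent under nuisance sufficiency, the condition at which Cao's selection rule D4 is aimed. When a large biobank is available, this is a reason to train the representation to preserve the joint law of $(A,Z,M)$.

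The results have limitations. The bounds in Theorem 1(b) and (c) can differ by the subpolynomial factor $16^k$. The matching upper bounds assume $J^2L\le\min(N,n_W)$; Theorem 2 remains valid for larger representations, but we do not claim optimality there. The upper bounds require discrete covariates and mediators, and their constants are conservative. Finally, the rates are worst-case rates over an unstructured model. Restrictions such as sparsity or additivity can make certification easier, so our results do not conflict with the success of D1 in Cao's simulation.

## Appendix A. Proofs

### Preliminaries for the lower bounds

We specify a law by masses $\mu_w$, with total $\mu_+\ge1$, and conditional laws $P_w$ of $X$. The covariate law is $\pi_w=\mu_w/\mu_+$. Outcomes are binary in all constructions.

Consider independent Poisson counts with means $2n\mu_wP_w(\cdot)$ for complete records and $2n_W\mu_w$ for covariate-only records. Listing the records in random order gives independent draws from the specified law. By Chebyshev's inequality, there are enough records of both kinds with probability at least $1-4/n$. Hence, for any two priors, the total variation distance in the original experiment exceeds that in the Poisson experiment by at most $8/n$.

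For product Poisson mass functions with mean vectors $\nu,\nu',\nu^0$, where $\nu^0>0$, direct summation gives
$$\sum\frac{f_\nu f_{\nu'}}{f_{\nu^0}}=\exp\Big\{\sum_i\frac{(\nu_i-\nu^0_i)(\nu'_i-\nu^0_i)}{\nu^0_i}\Big\}.\tag{1}$$
If two product laws have componentwise $\chi^2$-divergences summing to $H$, their total variation distance is at most $\frac12(e^H-1)^{1/2}$. It therefore suffices to make $H$ small.

Write $M=(l,\zeta)$, with $l\in\{1,\dots,L/2\}$ and $\zeta\in\{-1,1\}$. Below, $c\in(0,1/4]$ is a constant chosen small in terms of $\eta$.

### Proposition 1

Let $P^\circ$ be uniform on $(A,Z,l,\zeta,Y)$. For $\sigma\in\{-1,1\}^{L/2}$ and $0\le\epsilon\le1/2$, let $P^\sigma=(1+\xi_\sigma)P^\circ$, where
$$\xi_\sigma=\epsilon\sigma_l\zeta\,\{1-A+A(2Y-1)\}.$$
This law has $x\in[1/8,3/8]$, and $A$ and $Y$ are independent fair coins under it. Also,
$$\bar p(l,\zeta\mid0)=\frac{1+\epsilon\sigma_l\zeta}{L},\quad \bar p(l,\zeta\mid1)=\frac1L,\quad b(1,z,l,\zeta)=\frac{1+\epsilon\sigma_l\zeta}{2},\quad b(0,\cdot)=\frac12.$$
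Within a pattern with this law, $\theta(1,1)=\theta(0,0)=1/2$ and $\theta(1,0)=(1+\epsilon^2)/2$. Thus
$$\mathrm{IDE}=-\mathrm{IIE}=\epsilon^2/2.\tag{2}$$

Under $P^\circ$, $\xi_\sigma$ has mean zero and $\xi_\sigma\xi_{\sigma'}$ has mean $\epsilon^2S$, where $S=(2/L)\sum_l\sigma_l\sigma'_l$. For independent uniform sign vectors,
$$Ee^{tS}=\cosh(2t/L)^{L/2}\le e^{t^2/L}.\tag{3}$$

*The term $\tau$.* Give each pattern mass $1/N$. Under $\Pi_0$ use $P^\circ$ in every pattern. Under $\Pi_1$ use $P^\sigma$, with independent uniform signs for each pattern. By (1) and (3), the $\chi^2$-divergence for the whole Poisson experiment is at most
$$\exp\{4n^2\epsilon^4/(NL)\}-1.$$
Take $\epsilon^2=c(1\wedge\sqrt{NL}/n)$. The divergence is then at most $e^{4c^2}-1$, and (2) gives separation at least $c(1\wedge\tau)/2$.

*The term $\sqrt{\tau N/n_W}$.* The preceding construction suffices if $N/n_W\le\tau$. It also suffices if $N$ is bounded in terms of $\eta$, because $\tau\ge1/n\ge1/n_W$. We may therefore assume that $\tau<N/n_W$ and that $N$ is large. Put
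$$N'=N-1,\qquad \beta_0=\tfrac12\min(1,n_W/N'),\qquad \Delta_0=c\big(1\wedge\sqrt{\tau N/n_W}\big),\qquad \vartheta=\Delta_0n_W/N.$$
Then $\vartheta\le c\sqrt{\tau n_W/N}\le1$.

Pattern $N$ has mass $1$ and law $P^\circ$. Each other pattern is independently *common*, with probability $\beta_0$, or *rare*. A common pattern has mass $1/n_W$ and law $P^\circ$. A rare pattern has mass $\vartheta/n_W$. Its law is $P^\circ$ under $\Pi_0$, and $P^\sigma$ with $\epsilon=1/2$ and independent uniform signs under $\Pi_1$.

Let $f_{\rm com}$, $f_\circ$, and $f_\sigma$ be the laws of all counts of one pattern in these three cases. The null mixture is at least $\beta_0f_{\rm com}$, so the divergence for one pattern satisfies
$$\chi^2\le\beta_0^{-1}\sum(E_\sigma f_\sigma-f_\circ)^2/f_{\rm com}.$$
By (1),
$$\sum\frac{f_\sigma f_{\sigma'}}{f_{\rm com}}=\exp\Big\{2\Big(1+\frac n{n_W}\Big)(1-\vartheta)^2+\frac{n\vartheta^2}{2n_W}S\Big\}.$$
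The same formula holds with $S=0$ if either factor is $f_\circ$. Expanding the square and using (3),
$$\chi^2\le\frac{e^4}{\beta_0}\Big[\exp\Big\{\frac{n^2\vartheta^4}{4n_W^2L}\Big\}-1\Big]\lesssim\frac{n^2\vartheta^4}{\beta_0n_W^2L}.$$
Since $\beta_0N'\ge\min(N,n_W)/4$, summing over patterns gives
$$H\lesssim\Big(\frac{N\vartheta^2}{n_W\tau}\Big)^2=\Big(\frac{\Delta_0^2n_W}{N\tau}\Big)^2\le c^4.$$

By Chebyshev's inequality, with probability at least $1-4/N'-2/n_W$ there are at least $N'/4$ rare patterns and at most $n_W$ common ones. On that event $\mu_+\le3$ and the rare patterns have total mass at least $\Delta_0/8$. By (2), $\mathrm{IDE}=-\mathrm{IIE}\ge\Delta_0/192$.

Choosing the construction with the larger separation proves the proposition. ∎

### Proposition 2

Let $P^\dagger$ agree with $P^\circ$, except that $P^\dagger(\zeta=1\mid A=0)=1/4$. For $t_l\in[0,1/2]$ and $|v_l|\le1/2$, multiply it by $1+\xi_{t_l,v_l}$, where
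$$\xi_{t,v}=A\big[t(2Z-1)\zeta+v\,1\{Z=1,\zeta=1\}(2Y-1)\big].$$
The resulting law has $x\in[1/8,3/8]$ and the same $g$, $q$, and $\bar p$ as $P^\dagger$. Its outcome regression equals $1/2$, except that
$$b(1,1,l,1)=\frac12+\frac{v_l}{2(1+t_l)}.$$
Substituting into the definition of $\theta$ gives, within a pattern,
$$\mathrm{IIE}=\mathrm{IDE}=\frac1{16}\cdot\frac2L\sum_l\frac{v_l}{1+t_l}.\tag{4}$$
Under $P^\dagger(\cdot\mid l)$, $\xi_{t,v}$ has mean zero and $\xi_{t,v}\xi_{t',v'}$ has mean $tt'/2+vv'/8$.

Put
$$D=(N-1)L/2,\qquad s_0=1\wedge\frac D{2n},\qquad\lambda=\frac{2ns_0}{D}\le1.$$
Then $D\asymp NL$ and $s_0\asymp s$. Pattern $N$ has mass $1$ and law $P^\dagger$, and every other pattern has mass $s_0/(N-1)$. These masses are fixed, so the covariate-only counts carry no information about which prior was used.

Each of the $D$ blocks $(w,l)$ with $w<N$ receives its own independent pair $(t,v)$. By (4),
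$$\Psi=\frac{s_0}{16(1+s_0)}\cdot\frac1D\sum_{\rm blocks}\frac v{1+t}.\tag{5}$$
If $f_{t,v}$ is the law of the complete-record counts in one block, (1) gives
$$\sum f_{t,v}f_{t',v'}/f_{0,0}=\exp\{\lambda(tt'/2+vv'/8)\}.\tag{6}$$

Let $j\sim\mathrm{Bin}(k,1/2)$ and $t=j/(2k)$. A $k$th finite difference annihilates polynomials of degree below $k$, so $E\{(-1)^jt^i\}=0$ for $0\le i<k$. For an independent copy $(j',t')$, it follows that
$$E\{(-1)^{j+j'}e^{\lambda tt'/2}\}=\sum_{i\ge k}\frac{(\lambda/2)^i}{i!}\big[E\{(-1)^jt^i\}\big]^2\lesssim\frac1{k!}.\tag{7}$$
On the other hand,
$$E\frac{(-1)^j}{1+t}=2^{-k}\,2k\int_0^1r^{2k-1}(1-r)^k\,dr=2^{-k}\binom{3k}{k}^{-1}\ge16^{-k}.\tag{8}$$

Under each prior below, a block has $(t,v)=(0,0)$ with probability $1/2$ and is *active* otherwise. Its mixture law is therefore at least $f_{0,0}/2$.

*Part (a).* In an active block, draw $j$ and $t$ as above. Set $v=0$ under $\Pi_0$ and $v=\epsilon(-1)^j$ under $\Pi_1$, where
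$$\epsilon^2=c\min\{1,(\lambda\sqrt D)^{-1}\}.$$
Under $\Pi_0$ we have $b\equiv1/2$, so the stated null properties hold.

By (6), (7), and the inequality $e^r-1\le r+r^2$ for $|r|\le1$, each block satisfies
$$\chi^2\le\tfrac12E\big\{e^{\lambda tt'/2}(e^{\lambda vv'/8}-1)\big\}\lesssim\frac{\lambda\epsilon^2}{k!}+\lambda^2\epsilon^4.$$
Since $\lambda\epsilon^2\le c/\sqrt D$ and $k!\ge D^2$, we obtain $H\lesssim c$.

Under $\Pi_1$, the summands in (5) are bounded by $\epsilon$ in absolute value. By (8), their mean is at least $\epsilon16^{-k}/2$. Chebyshev's inequality gives $\Psi\gtrsim s_0\epsilon16^{-k}$, except with probability $O(16^{2k}/D)=o(1)$. Finally,
$$s_0^2\epsilon^2=c\min\Big(s_0^2,\frac{s_0\sqrt D}{2n}\Big)=c\min\Big(1,\frac{s_0\sqrt D}{2n}\Big)\gtrsim c\,(1\wedge\tau s).$$
The second equality follows by considering $s_0=1$ and $s_0=D/(2n)$ separately.

*Part (b).* In an active block set $v=1/2$. Condition $j$ to be odd under $\Pi_0$ and even under $\Pi_1$. The two block laws differ by $E\{(-1)^jf_{t,1/2}\}$, with $j$ unconditioned in this expectation. By (6) and (7), $H\lesssim D/k!=o(1)$.

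By (8), the two means of $v/(1+t)$ differ by at least $16^{-k}/2$. The block average in (5) has standard deviation at most $D^{-1/2}=o(16^{-k})$ under each prior. Chebyshev's inequality completes the proof. ∎

### Theorem 2

We condition on the pilot, except when computing $E\bar Q$ and in part (d).

*Step 1: bounds uniform in $L$.* Each entry of $\alpha_x$ at level $m$ is a fixed rational function of eight numbers: the four entries $x(\cdot,\cdot,m)$ and their averages over $m$. All eight lie in $[c_0,1/c_0]$, where this function and its first two derivatives are bounded.

Write $|f|(m)$ for the sum of the absolute entries of $f$ at level $m$. Taylor's theorem and Jensen's inequality give
$$|Gf|(m)\lesssim|f|(m)+\frac1L\sum_{m'}|f|(m'),\qquad
\big\langle|\alpha_x-\tilde\alpha-G(x-\tilde x)|,1\big\rangle\lesssim\|x-\tilde x\|^2,\tag{9}$$
where the absolute value in the second bound is entrywise. For the same reason, $\alpha_x$, $q_x$, $L\bar p_x$, and $h(x)$ have bounded entries and are Lipschitz in $x$ for $\|\cdot\|$.

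Each of the three residuals satisfies $|U|(m)\lesssim1+L\,1\{M=m\}$. Also, $P(M=m\mid w)\lesssim1/L$. Consequently,
$$\|u_w\|\lesssim1,\qquad E\{\langle U_w(X),f\rangle^2\mid w\}\lesssim\|f\|^2\quad\text{for every fixed }f.\tag{10}$$
Together with (9), the same entrywise bound shows that both $K^U$ and $K^G$ satisfy
$$|K_w(X,X')|\lesssim1+L\,1\{M=M'\}.\tag{11}$$

*Step 2: the pair statistic.* Let $X,X'$ be independent draws given $W=w$. Put
$$\bar K_w=EK_w(X,X'),\qquad V_w=E\big[E\{K_w(X,X')\mid X\}^2\big],\qquad\rho_w=1-(1-\pi_w)^{n_0+1}.$$
We claim that (11) implies
$$ET(K)=\sum_w\pi_w\rho_w\bar K_w,\qquad \operatorname{Var}T(K)\lesssim\frac1n\sum_w\pi_w\rho_wV_w+\tau^2.\tag{12}$$

For $B\sim\mathrm{Bin}(r,p)$ with $p>0$, shifting the index of summation gives
$$E\frac1{(B+1)\cdots(B+j)}=\frac{P\{\mathrm{Bin}(r+j,p)\ge j\}}{(r+1)\cdots(r+j)\,p^j}.\tag{13}$$
Taking $j=1$ yields $E(\pi_w\omega_w)=\rho_w$, which proves the formula for the mean. Taking $j=2$ yields $E(\pi_w\omega_w)^2\le2\rho_w$. Here we used $(B+1)^{-2}\le2/\{(B+1)(B+2)\}$ and $P\{\mathrm{Bin}(n_0+2,\pi_w)\ge2\}\le\rho_w$.

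By (11), $EK_w^2\lesssim L$. Hoeffding's variance formula for U-statistics gives
$$\operatorname{Var}\{T(K)\mid\omega\}\lesssim\frac1n\sum_w\pi_w(\pi_w\omega_w)^2V_w+\frac L{n^2}\sum_w(\pi_w\omega_w)^2.$$
Since $\sum_w\rho_w\le\min(N,n_W)$, the expectation of this expression obeys the bound in (12).

It remains to bound the variance of $R=E\{T(K)\mid\omega\}=\sum_w\pi_w^2\omega_w\bar K_w$. Let $R_i$ be obtained by omitting reference record $i$ from the counts, keeping the numerator $n_0+1$. The Efron–Stein inequality gives, with $B_w\sim\mathrm{Bin}(n_0-1,\pi_w)$,
$$\operatorname{Var}R\le\sum_iE(R-R_i)^2=n_0(n_0+1)^2\sum_w\pi_w^5\bar K_w^2\,E\frac1{(B_w+1)^2(B_w+2)^2}.$$
The last fraction is at most $6/\{(B_w+1)\cdots(B_w+4)\}$, and $P\{\mathrm{Bin}(n_0+3,\pi_w)\ge4\}\le\rho_w$. Hence (13) with $j=4$ gives
$$\operatorname{Var}R\le\frac6{n_0}\sum_w\pi_w\rho_w\bar K_w^2.$$
Since $\bar K_w^2\le V_w$ and $n_0\ge n_W/3\ge n/3$, this proves (12).

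*Step 3: observed and unobserved error.* Let
$$Q=\sum_w\pi_w\rho_w\|u_w\|^2.$$
For $K^U$ we have $\bar K_w=\|u_w\|^2$, and $V_w\lesssim\|u_w\|^2$ by (10). As $\tau\ge1/n$, the statistic $T(K^U)$ has mean $Q$ and variance at most $C(Q\tau+\tau^2)$. With probability at least $1-\gamma$,
$$Q-T(K^U)\le\sqrt{C(Q\tau+\tau^2)/\gamma}\le Q/2+C'\tau/\gamma.$$
Thus, for $C_1\ge2C'$,
$$P(Q\le\bar Q)\ge1-\gamma.\tag{14}$$
The same moment bounds give $E(\bar Q\mid\text{pilot})\lesssim Q+\tau/\gamma$. Hence $E\bar Q\lesssim\delta^2+\tau/\gamma$.

Next, $\rho_w\ge(n_0+1)\pi_w(1-\pi_w)^{n_0}\ge(n_0+1)\pi_w(1-\rho_w)$. It follows that $\pi_w^2(1-\rho_w)^2\le\pi_w\rho_w/(n_0+1)$. The Cauchy–Schwarz inequality over the $N$ patterns now gives
$$\sum_w\pi_w(1-\rho_w)\|u_w\|\lesssim\sqrt{NQ/n_W}.\tag{15}$$
Because $\|u_w\|\lesssim1$, we also have
$$\sum_w\pi_w\|u_w\|^2\lesssim Q+\sqrt{NQ/n_W}.\tag{16}$$

*Part (a).* For $K^G$ we have $\bar K_w=\langle G_wu_w,y_w\rangle$, and $V_w\lesssim1$ by (11). By (12), $\hat\theta_{\rm proc}$ has standard deviation $O(n^{-1/2}+\tau)$, and
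$$\theta-E\hat\theta_{\rm proc}=\sum_w\pi_w\Big\{\langle\alpha_{x_w}-\tilde\alpha_w-G_wu_w,y_w\rangle+(1-\rho_w)\langle G_wu_w,y_w\rangle\Big\}.$$
By (9), (15), and (16), this bias is $O(Q+\sqrt{NQ/n_W})$. Markov's inequality, (14), and $\bar Q\gtrsim\tau$ prove the claim.

*Part (b).* The three components of $u_w$ are
$$x_w(b_w-\tilde b_w),\qquad g_w(a)(q_w-\tilde q_w),\qquad g_w(a^*)L(\bar p_w-\bar p_{\tilde x_w}).$$
Telescoping the product $bq\bar p$ therefore gives the exact identity $F_w-\tilde F_w=\langle u_w,h_w(x_w)\rangle$. Hence
$$
\begin{aligned}
\hat\theta_{\rm nuis}-\theta={}&\frac1{n'}\sum_i(F_{W_i}-\theta)+\frac1{n'}\sum_i\langle U_{W_i}(X_i)-u_{W_i},h_{W_i}(\hat x_i)\rangle\\
&+\frac1{n'}\sum_i\langle u_{W_i},h_{W_i}(\hat x_i)-h_{W_i}(x_{W_i})\rangle.
\end{aligned}
$$
The first term is a centered average of bounded independent variables. The second is an average of martingale differences whose second moments are bounded by (10). Both have standard deviation $O(n^{-1/2})$.

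For the third term, condition on the estimation covariates. If record $i$ is the $j$th with pattern $w$, then $E\|\hat x_i-x_w\|\lesssim1\wedge\sqrt{L/j}$. This holds because $\|e_X\|^2=L$, projection onto the convex set $\mathcal X$ is nonexpansive, and $\mathcal X$ has bounded diameter.

Summing over $j$ and applying Jensen's inequality to the pattern counts, the expected absolute value of the third term is at most a constant times
$$\sum_w\|u_w\|\min\big(\pi_w,\sqrt{L\pi_w/n}\big).$$
Split each summand using $1=(1-\rho_w)+\rho_w$. The first part is bounded by (15). By Cauchy–Schwarz, the second is at most
$$\sqrt Q\,\Big\{\sum_w\min(\pi_w,L/n)\Big\}^{1/2}\le\sqrt{sQ}.$$
Markov's inequality and (14) prove the claim.

*Part (c).* Direct calculation gives
$$\theta-E\hat\theta_{\rm os}=\sum_w\pi_w\Big\{\langle\alpha_{x_w}-\tilde\alpha_w,y_w-\tilde y_w\rangle+\langle\alpha_{x_w}-\tilde\alpha_w-G_w(x_w-\tilde x_w),\tilde y_w\rangle\Big\}.$$
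By Step 1, the expression in braces is $O(\|u_w\|^2)$ for the full residual. Apply (16) and (14). The full residual does not depend on $(a,a^*)$, so the bound is simultaneous.

*Part (d).* For a level $v$ of $\phi$, let $\bar x_v$ and $\bar y_v$ be the means of $x_W$ and $y_W$ given $\phi(W)=v$, and let $\bar b_v=\bar y_v/\bar x_v$. Let $\tilde x_v$ be the projection onto $\mathcal X$ of the pilot average of $e_X$ in that level. Let $\tilde b_v$ be the corresponding average of $Ye_X$, divided by $\tilde x_v$ and truncated to $[0,1]$. Use any admissible values in empty levels.

If level $v$ contains $n_v$ pilot records, then
$$E\big(\|\tilde x_v-\bar x_v\|^2+\|\tilde b_v-\bar b_v\|^2\mid n_v\big)\lesssim\frac L{n_v+1}.$$
By (13), the expected error averaged over $\phi(W)$ is $O(JL/n)$.

Under process sufficiency, $x_w=\bar x_{\phi(w)}$. Under full sufficiency, also $b_w=\bar b_{\phi(w)}$. Under nuisance sufficiency, $(b_w,q_w,\bar p_w)$ equals $(\bar b_v,q_{\bar x_v},\bar p_{\bar x_v})$ at $v=\phi(w)$, because each entry of the latter is a weighted average of entries that are constant within the level. In each case, the bounds of Step 1 give $\delta^2\lesssim JL/n$. ∎

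### Theorem 1

*Upper bounds.* Take $\gamma=1/80$ in Theorem 2. Form intervals for the two interventional means defining $\Psi$, take their difference, and intersect it with $[-1,1]$. The result is honest by the union bound.

The assumption on $J$ gives $JL/n\le\tau$. Thus $E\bar Q\lesssim\tau$ under the relevant sufficiency condition, and Jensen's inequality yields the upper bounds in (a) and (b).

For (c), use the process interval with the pilot stratified on $W$ itself. Every law is process-sufficient for the identity map, so $E\bar Q\lesssim NL/n$. Since $N/n_W\le NL/n$, the expected length is $O(n^{-1/2}+s)$.

*Lower bounds.* Suppose that $\Pi_0$ is supported on $\mathcal S$ and is $0.1$-indistinguishable from $\Pi_1$. Suppose also that the priors place $\Psi$, each with probability at least $0.9$, in opposite half-lines separated by a distance $d$.

Under the data law induced by $\Pi_0$, an honest interval meets the first half-line with probability at least $0.85$. It meets the second with probability at least $0.75$. It therefore meets both with probability at least $0.6$, so
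$$\ell(\mathcal S)\ge0.6\,d.\tag{17}$$

To obtain the term $n^{-1/2}$, use the family in (4) with $t_l=0$ in every pattern. Compare $v_l\equiv0$ with $v_l\equiv c/\sqrt n$, under a common covariate law. Both laws are fully sufficient. Their $\chi^2$-divergence per complete record is $c^2/(8n)$, and their effects differ by $c/(16\sqrt n)$. Thus (17) gives a lower bound of order $n^{-1/2}$ for every class and every $n$.

This proves all the lower bounds when $n$ or $NL$ is bounded. Otherwise, apply (17) to Propositions 1 and 2, using $\mathcal P_{\rm full}\subset\mathcal P_{\rm proc}\cap\mathcal P_{\rm nuis}$. In part (b), the case $\tau\ge1$ follows from (a), and $\sqrt{\tau s}\le1$ in the remaining case. The maximum of the individual bounds has the same order as their sum. The null laws used for (a) and (b) satisfy the relevant sufficiency condition for every $\phi$. ∎

### Corollary 1

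If $N>n_W$, then $\sqrt n\,\Delta\ge\sqrt{n\tau}\ge n^{1/4}$, so root-$n$ length is impossible. If $N\le n_W$, then
$$\sqrt n\,\Delta=\sqrt{\frac{NL}{n}}+\sqrt{\frac{N^{3/2}L^{1/2}}{n_W}}.$$
This gives the first row and shows that $NL\lesssim n$ is necessary in every row. In that range, $n\tau s\asymp(NL)^{3/2}/n$ and $ns^2\asymp(NL)^2/n$. Theorem 1(b) and (c) give the other rows. ∎

### Corollary 2

For (a), let $\mathcal E$ be the event that the workflow reports an interval of length at most $C_2n^{-1/2}$ containing zero. Under the null prior of Proposition 1, $\mathcal E$ has probability at least $1-\beta$. Under the alternative prior it therefore has probability at least $1-\beta-\eta$.

Hence some alternative law satisfies both $|\Psi|\ge c_\eta(1\wedge\Delta)$ and $P(\mathcal E)\ge1-\beta-2\eta$. For large $n$, the interval misses $\Psi$ on $\mathcal E$. Letting $\eta$ tend to zero sufficiently slowly proves (a).

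For (b), Theorem 2 and Jensen's inequality give $E\hat B\lesssim\Delta/\gamma$ on $\mathcal P_{\rm full}$. By Markov's inequality, the probability of a flag is $O(\sqrt n\,\Delta/\gamma^2)=O(\gamma)$. Under any law in $\mathcal P$, an unflagged bias above $2\gamma n^{-1/2}$ requires the bound in Theorem 2(c) to fail. That event has probability at most $\gamma$. ∎
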